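\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{pr}{Property}
\newtheorem{rem}{Remark}

\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\Pc}{{\rm P}_{\rm c}}
\newcommand{\Pu}{{\rm P}_{\rm u}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MLeq}[1]{\stackrel{{\rm (#1)}}{\leq}}

\begin{document}

\title{The Reliability Function of Decoding with Erasures for the Additive White Gaussian Noise Channel at Rates above the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the additive white Gaussian noise channel with a power constraint on each codeword. The receiver may erase, but must be right with high probability when it does not, all probabilities being averaged over the messages. Under this requirement we determine the optimal exponent of the probability of correct decoding, for every rate and every signal-to-noise ratio. At every rate above the capacity it is strictly larger than the ordinary exponent. The converse rests on a positive definite factorization of the channel on spheres.
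\end{abstract}

\section{Introduction}

At rates above the capacity, the probability of correct decoding is exponentially small in the block length $n$. For discrete memoryless channels (DMCs) its exponent was bounded by Arimoto \cite{Ari} and determined by Dueck and K\"orner \cite{DK}. Oohama \cite{Ooh} determined the exponent $G(R)$ of the additive white Gaussian noise (AWGN) channel with a power constraint on each codeword. Later work has examined the subexponential factor \cite{CN} and the shape of the exponent function \cite{JT}.

These results count a correct decision whether or not the receiver has any reason to believe it. We ask how often the receiver can be right \emph{and know it}. The decoder may declare an erasure, and its conditional error probability, given that it does not erase, must be small. Decoding with erasures has been studied below the capacity by Forney \cite{For} and, for spherical codes, by Barg \cite{Barg}. Tan and Moulin \cite{TM} treated rates close to the capacity. Above the capacity, Tridenski and Zamir \cite{TZ} computed the correct decoding exponent of i.i.d. random codes with a threshold decoder on DMCs. Ji, Regula, and Wilde \cite{JRW} found assisted capacities under a conditional error criterion, with no constraint on the probability of erasing. We know of no earlier determination of the exponent asked for here.

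For the channel of \cite{Ooh}, with probabilities averaged over the messages, we determine this exponent $E(R)$ for every rate $R$ and every signal-to-noise ratio $s$. We show that $E(R)>G(R)$ at all rates above the capacity. Random spherical codes are optimal up to a critical rate, and a segment of slope one follows. At still higher rates it pays to place most messages at one pole of the power sphere, and for $R\geq 10s$ we have $E(R)=(R+2s)^2/(8s)$. The same function describes the heaviest possible upper tail of the information spectrum. We also find the optimal exponent when the ratio of wrong to correct decisions is at most ${\rm e}^{-nT}$. This is done for all $T\leq 0$ and, above the capacity, for all sufficiently small and all sufficiently large $T>0$.

The converse in \cite{Ooh} compares the channel with an output density that can be chosen freely. The confidence of the receiver depends instead on the true output density, and a code may be designed to make that density small where the decoder accepts. We limit this effect by writing the channel on a sphere as a less noisy channel followed by a kernel that is both nonnegative and positive definite.

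Several ingredients have antecedents. The factorization belongs to the theory of von Mises--Fisher laws developed by Hartman and Watson \cite{HW} and by Pitman and Yor \cite{PY}. We prove directly the form that we need. Our use of it is a continuous, positive definite case of the maximum diversity theorem of Leinster and Meckes \cite{LM}, and is close in spirit to linear programming bounds on energy \cite{CC}. Our codes combine the undecoded messages of \cite{DK} with the geometry of the red alert codes of Nazer, Shkel, and Draper \cite{NSD}.

\section{Decoding with Erasures for the Additive White Gaussian Noise Channel}

The channel is $Y^n=X^n+N^n$, where $N^n$ is independent of $X^n$ and has independent ${\cal N}(0,\sigma^2)$ components. We write $W(y|x)$ for its transition density in any dimension. The message $K_n$ is uniform on ${\cal K}_n=\{1,\ldots,M\}$. The encoder $\varphi^{(n)}$ assigns to each $m\in{\cal K}_n$ a codeword $x_m$ in
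\[
{\cal S}_\Gamma^{(n)}\defeq\{x\in\mathbb{R}^n:\|x\|^2\leq n\Gamma\}.
\]
Codewords need not be distinct, although requiring this changes none of the exponents below. All results depend only on $s\defeq\Gamma/\sigma^2>0$, so we take $\sigma^2=1$ and $\Gamma=s$. Logarithms are natural, $[z]^+=\max\{0,z\}$, and the capacity is $C=\frac12\log(1+s)$.

A decoder is a measurable map $\psi^{(n)}:\mathbb{R}^n\to{\cal K}_n\cup\{\perp\}$, where $\perp$ denotes an erasure. The probabilities of correct decoding and of undetected error are
\[
\Pc\defeq\Pr\{\psi^{(n)}(Y^n)=K_n\},\qquad
\Pu\defeq\Pr\{\psi^{(n)}(Y^n)\notin\{K_n,\perp\}\}.
\]
Let $G^{(n)}(R)$ be the infimum of $-\frac1n\log\Pc$ over all codes with $M\geq{\rm e}^{nR}$. Its limit is known.

\begin{Th}[Oohama \cite{Ooh}]\label{th:Ooh}
The limit $G(R)=\lim_{n\to\infty}G^{(n)}(R)$ exists. For $R\geq C$ it is given by
\[
R=\frac12\log\frac{1+s(1+\nu)}{1-s\nu(1+\nu)},\qquad
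G(R)=-\frac{s\nu}{2}-\frac12\log[1-s\nu(1+\nu)],
\]
where $\nu\geq0$ and $s\nu(1+\nu)<1$.
\end{Th}

For $\varepsilon>0$ and $T\in\mathbb{R}$ we now impose the condition
\begin{equation}
\Pu\leq\varepsilon\,{\rm e}^{-nT}\Pc.
\label{eq:conf}
\end{equation}
Let $E_\varepsilon^{(n)}(R,T)$ be the infimum of $-\frac1n\log\Pc$ over all codes that have $M\geq{\rm e}^{nR}$ and satisfy (\ref{eq:conf}).

Our main interest is in $T=0$. Then (\ref{eq:conf}) says that the conditional error probability $\Pu/(\Pc+\Pu)$ is at most $\varepsilon/(1+\varepsilon)$. A positive $T$ makes this probability exponentially small, and a negative $T$ leads back towards the problem of Theorem \ref{th:Ooh}.

\section{Main Results}

We begin with the functions in which the exponent is expressed. For $k\geq0$ and $|t|<1$, set
\[
w(k)\defeq\frac{1+\sqrt{1+4k^2}}{2},\qquad
\Lambda(k)\defeq w(k)-1-\frac12\log w(k),\qquad
I(t)\defeq-\frac12\log(1-t^2).
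\]
Since $w(w-1)=k^2$, differentiation gives
\begin{equation}
\Lambda(k)=\max_{|t|<1}\{kt-I(t)\}
=\min_{r>0}\left\{\frac{k^2}{2r^2}+\frac{r^2-1}{2}-\log r\right\}.
\label{eq:dual}
\end{equation}
The extrema are attained only at $t=\Lambda'(k)=k/w(k)$ and at $r^2=w(k)$. We also have $k\Lambda'(k)=w(k)-1$ and $I(\Lambda'(k))=\frac12\log w(k)$. The inverse function of $\Lambda'$ is $k_t\defeq t/(1-t^2)$.

For $\tau=(a,b,r,t)$ with $|a|\leq\sqrt s$, $b\in\mathbb{R}$, $r>0$, and $|t|<1$, put $k\defeq r\sqrt{s-a^2}$ and
\begin{align*}
D(\tau)&\defeq\frac12(b^2+r^2+s-1)-\log r-ab-kt+I(t),\\
J(\tau)&\defeq kt-\Lambda(k),\\
B(\tau)&\defeq kt+(a+\sqrt s)b.
\end{align*}
The parameters describe a codeword and an output, both divided by $\sqrt n$. Their first coordinates are $a$ and $b$. Their remaining parts have lengths $\sqrt{s-a^2}$ and $r$, and the cosine of the angle between these parts is $t$. The probability of such an output has exponent $D$. The quantities $J$ and $B$ are normalized log-likelihood ratios of the codeword, against a random codeword with the same first coordinate and against the pole $(-\sqrt{ns},0,\ldots,0)$ respectively.

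Let ${\cal T}$ be the set of those $\tau$ with $a\geq0$, $b\geq0$, and $t\geq\Lambda'(k)$. For real $R$ and $T$, define
\begin{align}
E(R,T)&\defeq\min_{\tau\in{\cal T}:\,B(\tau)\geq R+T}
\bigl\{D(\tau)+\max[\,0,\;R-I(t),\;R+T-J(\tau)\,]\bigr\},
\label{eq:ERT}\\
E(R)&\defeq\min_{\tau\in{\cal T}:\,B(\tau)\geq R}
\bigl\{D(\tau)+[R-J(\tau)]^+\bigr\}.
\label{eq:ER}
\end{align}

\begin{pr}\label{pr:basic}$\quad$
\begin{itemize}
\item[a)] On ${\cal T}$ we have $0\leq J\leq\min\{I,B\}$ and $D\geq0$. The sublevel sets of $D$ in ${\cal T}$ are compact.
\item[b)] $E(R,T)$ is finite, continuous, and nondecreasing in each variable. For $T\geq0$ it equals $E(R+T)$.
\item[c)] $E(R)=0$ if and only if $R\leq C$.
\end{itemize}
\end{pr}

Our first theorem is the direct part. It is proved in the Appendix, together with Remark \ref{rem:max} below. All other proofs are in Section \ref{sec:proofs}.

\begin{Th}\label{th:direct}
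Let $R>0$, $T\in\mathbb{R}$, and $\varepsilon>0$. For every $\tau\in{\cal T}$ with $B(\tau)\geq R+T$,
\[
\limsup_{n\to\infty}E_\varepsilon^{(n)}(R,T)
\leq D(\tau)+\min\bigl\{R,\;\max[\,0,\;R-I(t),\;R+T-J(\tau)\,]\bigr\}.
\]
In particular, the left side is at most $E(R,T)$.
\end{Th}

For the converse, let $\omega$ be the uniform probability measure on the unit sphere $\Sph$ of $\mathbb{R}^n$. For $\kappa\geq0$ and $u,v\in\Sph$, set
\[
Z_n(\kappa)\defeq\int{\rm e}^{\kappa\ip uv}\dd\omega(v),\qquad
f_{\kappa,u}(v)\defeq\frac{{\rm e}^{\kappa\ip uv}}{Z_n(\kappa)}.
\]
Given the input and the length of the output, the direction of the output has a density of this form. The converse depends on the following factorization.

\begin{pro}\label{pro:L}
Let $n\geq2$ and $0\leq\kappa<\kappa'$. There is a continuous symmetric kernel $L$ on $\Sph\times\Sph$, acting by $Lh(v)=\int L(v,v')h(v')\dd\omega(v')$, such that
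\begin{itemize}
\item[a)] $Lf_{\kappa',u}=f_{\kappa,u}$ for every $u\in\Sph$;
\item[b)] $\int h\,Lh\,\dd\omega\geq\left(\int h\,\dd\omega\right)^2$ for every real $h\in L^2(\omega)$;
\item[c)] $L(v,v')\geq0$ for all $v,v'\in\Sph$.
\end{itemize}
\end{pro}

Its simplest consequence is an exact inequality at finite block length. The quantity in it is the analogue of the function $\Omega$ of \cite{Ooh}, with the free output density replaced by the true one.

\begin{Th}\label{th:sphere}
Let $n\geq2$ and $0\leq\lambda\leq1$. Among all distributions of $X^n$ on the sphere $\|x\|^2=n\Gamma$, the uniform distribution maximizes
\[
\Ex\left[\left(\frac{W(Y^n|X^n)}{p_{Y^n}(Y^n)}\right)^{\lambda}\right],
\]
where $p_{Y^n}$ is the induced output density. In particular, it maximizes the $\chi^2$-information between $X^n$ and $Y^n$.
\end{Th}

To cover positive $T$ we need one more function. For $\tau$ with $t\geq\Lambda'(k)$, define
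\begin{align*}
\zeta(c,z)&\defeq czt+\Lambda\Bigl(z\sqrt{(1-c^2)(1-t^2)}\Bigr),\\
\Theta(\tau)&\defeq\max_{0\leq c\leq1}\{\zeta(c,k_t)-\zeta(c,k)\}-(k_t-k)t.
\end{align*}
The function $\Theta$ is continuous, and the choice $c=1$ shows that $\Theta\geq0$. It vanishes when $t=\Lambda'(k)$. Set
\begin{equation}
\underline E(R,T)\defeq\min_{\tau\in{\cal T}:\,B(\tau)\geq R+T}
\bigl\{D(\tau)+\max[\,0,\;R-I(t),\;R+\min\{T,\Theta(\tau)\}-J(\tau)\,]\bigr\}.
\label{eq:Elow}
\end{equation}

\begin{Th}\label{th:converse}
For all $R>0$, $T\in\mathbb{R}$, and $\varepsilon>0$,
\[
\liminf_{n\to\infty}E_\varepsilon^{(n)}(R,T)\geq\underline E(R,T).
\]
\end{Th}

When $T\leq0$, the expressions (\ref{eq:ERT}) and (\ref{eq:Elow}) coincide. Theorems \ref{th:direct} and \ref{th:converse} therefore give our main result.

\begin{Th}\label{th:main}
For all $R>0$, $T\leq0$, and $\varepsilon>0$,
\[
\lim_{n\to\infty}E_\varepsilon^{(n)}(R,T)=E(R,T).
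\]
In particular, under any fixed bound in $(0,1)$ on the conditional error probability, the optimal exponent of $\Pc$ is $E(R)$.
\end{Th}

We next evaluate $E(R)$. For $\lambda\geq0$, and with $k=r\sqrt{s-a^2}$ as before, define
\begin{equation}
\Psi(\lambda)\defeq\max_{\substack{0\leq a\leq\sqrt s\\ r>0}}
\Bigl\{\Lambda((1+\lambda)k)-\min\{\lambda,1\}\Lambda(k)
+\frac12\bigl(a+[\lambda-1]^+(a+\sqrt s)\bigr)^2
+\log r-\frac{r^2+s-1}{2}\Bigr\}.
\label{eq:Psi}
\end{equation}

\begin{Th}\label{th:param}
The function $E(R)$ is convex, and
\begin{equation}
E(R)=\max_{\lambda\geq0}\{\lambda R-\Psi(\lambda)\}.
\label{eq:Leg}
\end{equation}
For $0\leq\lambda\leq1$ the equation
\begin{equation}
\frac{k^2}{s}=w((1+\lambda)k)-\lambda(w(k)-1)
\label{eq:root}
\end{equation}
has a unique positive root $k(\lambda)$. Put
\[
w_\lambda\defeq w((1+\lambda)k(\lambda)),\qquad
R_2\defeq\frac{w_1-1}{2},\qquad
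R_1\defeq R_2-\Lambda(k(1)).
\]
Then $C<R_1<R_2<2s$, and the following hold.
\begin{itemize}
\item[a)] On $[C,R_1]$ the exponent has the parametric form
\[
R=\frac{w_\lambda-1}{1+\lambda}-\Lambda(k(\lambda)),\qquad
E(R)=\frac12\left(\frac{k(\lambda)^2}{s}+s-1\right)-\frac{w_\lambda-1}{1+\lambda}
+\frac12\log\frac{s\,w_\lambda}{k(\lambda)^2},
\]
with $0\leq\lambda\leq1$.
\item[b)] On $[R_1,R_2]$ we have $E(R)=E(R_1)+R-R_1$.
\item[c)] For $R\geq10s$ we have $E(R)=(R+2s)^2/(8s)$.
\end{itemize}
\end{Th}

On the remaining interval $[R_2,10s]$ the exponent is given by (\ref{eq:Leg}), with slopes $\lambda\in[1,3]$. For $s=1$ we have $C\approx0.347$, $R_1\approx0.582$, and $R_2\approx1.371$. In this case $E(R_1)\approx0.100$, while $G(R_1)\approx0.058$. Such a gap is present at every rate above the capacity.

\begin{co}\label{co:gap}
For $R>0$ and $T\leq-R$ we have $E(R,T)=G(R)$. For every $R>C$ we have $E(R)>G(R)$. Moreover, along any sequence of codes of rate $R>C$ for which $\Pc$ has exponent $G(R)$, the ratio $\Pc/(\Pc+\Pu)$ tends to zero exponentially.
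\end{co}

Thus a decoder that attains the exponent of Theorem \ref{th:Ooh} is almost always wrong when it does not erase. The function $E(R)$ also solves an extremal problem for the information spectrum \cite{Han}.

\begin{co}\label{co:spec}
For every $R>0$,
\[
\lim_{n\to\infty}-\frac1n\log\,\sup_{p_{X^n}}
\Pr\left\{\frac1n\log\frac{W(Y^n|X^n)}{p_{Y^n}(Y^n)}\geq R\right\}=E(R),
\]
where the supremum is over all distributions on ${\cal S}_\Gamma^{(n)}$.
\end{co}

Our last theorem concerns an exponentially small conditional error probability.

\begin{Th}\label{th:posT}
Let $\varepsilon>0$.
\begin{itemize}
\item[a)] For each $R\in(C,10s)$ there is $T^*=T^*(R,s)>0$ such that $\lim_{n}E_\varepsilon^{(n)}(R,T)=E(R+T)$ for $0\leq T\leq T^*$.
\item[b)] If $R>0$, $T\geq0$, and $R+T\geq10s$, then $\lim_{n}E_\varepsilon^{(n)}(R,T)=E(R+T)-T$.
\end{itemize}
\end{Th}

For $T^*<T<10s-R$ we have only the bounds of Theorems \ref{th:direct} and \ref{th:converse}.

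\begin{rem}\label{rem:max}
One may require (\ref{eq:conf}) with $T=0$ for each message separately, as in \cite{JRW}. For $C<R<R_1$ the optimal exponent is still $E(R)$. Above $R_1$ our codes never decode most of the messages, and we do not determine the exponent under this stronger criterion.
\end{rem}

\section{Proofs of Results}
\label{sec:proofs}

We first establish Property \ref{pr:basic} and the factorization, then the converse, and finally the explicit formulas. The standard Gaussian density is denoted by $\phi$.

\smallskip
{\it Proof of Property \ref{pr:basic}:}
By (\ref{eq:dual}) we have $J\leq I$. On ${\cal T}$ we have $J\geq k\Lambda'(k)-\Lambda(k)\geq0$ and $B-J=\Lambda(k)+(a+\sqrt s)b\geq0$. With $p=s-a^2$,
\begin{equation}
D=\frac{(b-a)^2}{2}+\left[\frac{p+r^2-1}{2}-\log r-\Lambda(k)\right]+\bigl[\Lambda(k)+I(t)-kt\bigr].
\label{eq:Dsplit}
\end{equation}
Both brackets are nonnegative by (\ref{eq:dual}). The sublevel sets are compact because
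\[
D\geq\frac12(b^2+r^2-1)-\sqrt s\,(b+r)-\log r+I(t).
\]
This proves a), and shows that the minima in (\ref{eq:ERT}), (\ref{eq:ER}), and (\ref{eq:Elow}) are attained.

Compactness also gives the lower semicontinuity of $E(R,T)$. Finiteness and upper semicontinuity hold because $B$ increases in $b$ with slope at least $\sqrt s$. Monotonicity is clear, and the last claim of b) follows from $J\leq I$.

By (\ref{eq:Dsplit}), $D=0$ exactly when $b=a$, $r^2=1+p$, and $t=\Lambda'(k)$. At such a point $B\geq J=\frac12\log(1+p)$. Since $p$ ranges over $[0,s]$, this proves c).
\hfill\IEEEQED

\smallskip
{\it Proof of Proposition \ref{pro:L}:}
By the Funk--Hecke and Rodrigues formulas \cite{AH}, every spherical harmonic $h$ of degree $l$ satisfies
\begin{equation}
\int{\rm e}^{\kappa\ip uv}h(u)\dd\omega(u)=\beta_l(\kappa)h(v),\qquad
\beta_l(\kappa)=d_{n,l}\,\kappa^l\int_{-1}^1{\rm e}^{\kappa t}(1-t^2)^{l+\frac{n-3}{2}}\dd t,
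\label{eq:FH}
\end{equation}
with constants $d_{n,l}>0$. Here $\beta_0=Z_n$. The last integral is nondecreasing in $\kappa\geq0$, so $0\leq\beta_l(\kappa)/\beta_l(\kappa')\leq(\kappa/\kappa')^l$.

Let $\Pi_l(v,v')$ be the kernel of the orthogonal projection onto the harmonics of degree $l$. It is continuous and symmetric. Its absolute value is at most the dimension of that space, which grows at most polynomially in $l$. Hence the series
\[
L\defeq\frac{\beta_0(\kappa')}{\beta_0(\kappa)}\sum_{l\geq0}\frac{\beta_l(\kappa)}{\beta_l(\kappa')}\,\Pi_l
\]
converges uniformly. By (\ref{eq:FH}), the two sides of a) have the same inner product with every harmonic, so they are equal. The coefficients of the series are nonnegative, and that of $\Pi_0\equiv1$ is one. This gives b).

For c), let $h$ be a polynomial that is nonnegative on $\Sph$, and let $h=\sum_lh_l$ be its finite expansion in harmonics. The function
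\[
U(y)\defeq\sum_l\frac{1}{\beta_l(\kappa')}\int{\rm e}^{\ip uy}h_l(u)\dd\omega(u),\qquad y\in\mathbb{R}^n,
\]
satisfies
\[
\nabla^2U=U,\qquad U(\kappa'v)=h(v),\qquad U(\kappa v)=\frac{\beta_0(\kappa)}{\beta_0(\kappa')}Lh(v),
\]
where $\nabla^2$ is the Laplacian. Suppose that the minimum of $U$ on the ball $\|y\|\leq\kappa'$ were negative. It would be attained at an interior point, where $\nabla^2U\geq0>U$, a contradiction. Thus $Lh\geq0$. By uniform approximation this holds for every continuous $h\geq0$, and c) follows.
\hfill\IEEEQED

\smallskip
{\it Proof of Theorem \ref{th:sphere}:}
We may assume $\lambda>0$. Let $\mu$ be the distribution of $X^n/\sqrt{ns}$. For $y=\|y\|v\neq0$ put $\kappa=\sqrt{ns}\,\|y\|$, $\kappa'=(1+\lambda)\kappa$, and $g=\int f_{\kappa',u}\,\dd\mu(u)$. By Proposition \ref{pro:L} a),
\[
\frac{\Ex[W(y|X^n)^{1+\lambda}]}{p_{Y^n}(y)^\lambda}
=\phi(y){\rm e}^{-ns/2}\frac{Z_n(\kappa')}{Z_n(\kappa)^\lambda}\cdot\frac{g(v)}{(Lg(v))^\lambda}.
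\]
The last factor equals one when $\mu=\omega$, and the other factors depend only on $\|y\|$. So it suffices to show that $\int g\,(Lg)^{-\lambda}\dd\omega\leq1$. For $h=g/Lg$ we have
\begin{align*}
\left(\int h\,\dd\omega\right)^2
&\MLeq{a}\iint L(v,v')\frac{g(v)g(v')}{Lg(v)\,Lg(v')}\dd\omega(v)\dd\omega(v')\\
&\MLeq{b}\iint L(v,v')\frac{g(v)g(v')}{(Lg(v))^2}\dd\omega(v)\dd\omega(v')
=\int h\,\dd\omega.
\end{align*}
Step (a) is Proposition \ref{pro:L} b). Step (b) uses $2zz'\leq z^2+z'^2$ together with the symmetry and nonnegativity of $L$. This settles $\lambda=1$. Jensen's inequality for the probability measure $g\,\dd\omega$ then gives the claim for $\lambda<1$.
\hfill\IEEEQED

\smallskip
The proofs of Theorems \ref{th:direct} and \ref{th:converse} use the same coordinates. Write a point $x\in\mathbb{R}^{n+1}$ with $\|x\|^2=ns$, and an output $y\in\mathbb{R}^{n+1}$, as
\[
x=\sqrt n\,\bigl(a,\sqrt{s-a^2}\,u\bigr),\qquad y=\sqrt n\,(b,rv),\qquad u,v\in\Sph.
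\]
When $a^2=s$, the vector $u$ is arbitrary. With $k=r\sqrt{s-a^2}$,
\begin{equation}
W(y|x)=\phi(y)\exp\{n(ab+k\ip uv-s/2)\}.
\label{eq:W}
\end{equation}
Under $\phi$, the direction $v$ has law $\omega$ and is independent of $(b,r)$. The densities of $(b,r)$ and of $t=\ip uv$ are
\begin{equation}
\frac{\gamma_n}{r}\exp\left\{-n\left[\frac{b^2+r^2-1}{2}-\log r\right]\right\}
\quad\mbox{and}\quad
\gamma_n'(1-t^2)^{\frac{n-3}{2}},
\label{eq:dens}
\end{equation}
where the constants $\gamma_n$ and $\gamma_n'$ are ${\rm e}^{o(n)}$ by Stirling's formula. Laplace's method and (\ref{eq:dual}) give
\begin{equation}
Z_n(nz)={\rm e}^{n\Lambda(z)+o(n)},\qquad Z_{n-1}(nz)={\rm e}^{n\Lambda(z)+o(n)}.
\label{eq:Z}
\end{equation}
These estimates are uniform for bounded $z\geq0$, because the normalized logarithms are $1$-Lipschitz in $z$.

\begin{lm}\label{lm:trim}
Suppose that $\Pu\leq\frac\theta2\Pc$ for some $\theta>0$. Let ${\cal D}_m$ be the set of outputs $y$ that are decoded as $m$ and satisfy
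\begin{equation}
\sum_{j\neq m}W(y|x_j)\leq\theta\,W(y|x_m).
\label{eq:Dm}
\end{equation}
Then $\Pc\leq\frac2M\sum_mW({\cal D}_m|x_m)$.
\end{lm}

{\it Proof:}
Where (\ref{eq:Dm}) fails, $W(y|x_m)<\theta^{-1}\sum_{j\neq m}W(y|x_j)$. The outputs removed from the decoding regions therefore contribute at most $\Pu/\theta\leq\Pc/2$ to $\Pc$.
\hfill\IEEEQED

\smallskip
{\it Proof of Theorem \ref{th:converse}:}
Take a code of length $n$ that has $M\geq{\rm e}^{nR}$ and satisfies (\ref{eq:conf}). Following Shannon \cite{Sha}, append one coordinate, ignored by the decoder, so that $\|x_m\|^2=ns$ for all $m$. Rotate $\mathbb{R}^{n+1}$ so that the centroid $\bar x$ of the codewords lies on the first axis. Let $(a_m,u_m)$ be the coordinates of $x_m$, and apply Lemma \ref{lm:trim} with $\theta=2\varepsilon{\rm e}^{-nT}$.

{\it Step 1: Reduction to one value of $\tau$.}
Fix $E_0>\underline E(R,T)$. By the Cauchy--Schwarz inequality, $W({\cal B}|x_m)\leq{\rm e}^{ns/2}(\int_{\cal B}\phi)^{1/2}$ for every measurable ${\cal B}$. By (\ref{eq:dens}) there is thus a constant $A$ such that, given $x_m$, the conditions
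\[
|b|\leq A,\qquad A^{-1}\leq r\leq A,\qquad|\ip{u_m}{v}|\leq1-A^{-1}
\]
fail with probability at most ${\rm e}^{-nE_0}$ for large $n$. From now on $\tau$ stays in a fixed compact set, and all error terms are uniform in $\tau$ and in the code.

Cut $[0,\pi]$ into $n$ equal intervals, and divide the messages into classes according to the interval that contains $\arccos(a_m/\sqrt s)$. Label each class by the value $a$ corresponding to the midpoint of its interval. Within a class, $a_m=a+O(1/n)$ and $\sqrt{s-a_m^2}=\sqrt{s-a^2}+O(1/n)$. Hence
\begin{equation}
W(y|x_m)=\phi(y)\exp\{n(ab+k\ip{u_m}{v}-s/2)+O(1)\}.
\label{eq:Wclass}
\end{equation}
For $t\in\frac1n\mathbb{Z}$, $\tau=(a,b,r,t)$, and $m$ in the class $a$, set
\[
{\cal V}_m\defeq\bigl\{v\in\Sph:\sqrt n\,(b,rv)\in{\cal D}_m,\;t\leq\ip{u_m}{v}<t+1/n\bigr\}.
\]
These sets are disjoint. Let ${\cal V}$ be their union over the class, and put $S(\tau)=\omega({\cal V})$. There are $O(n^2)$ pairs $(a,t)$, so Lemma \ref{lm:trim}, (\ref{eq:dens}), and (\ref{eq:Wclass}) yield
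\begin{equation}
\Pc\leq2{\rm e}^{-nE_0}+\sup_\tau\frac{S(\tau)}{M}\,{\rm e}^{-n[D(\tau)-I(t)]+o(n)}.
\label{eq:PcS}
\end{equation}
Two bounds are immediate, the first from (\ref{eq:dens}):
\begin{equation}
S(\tau)\leq M{\rm e}^{-nI(t)+o(n)},\qquad S(\tau)\leq1.
\label{eq:S12}
\end{equation}

{\it Step 2: The constraint on $B$.}
The centroid of the codewords other than $x_m$ is $\bar x+(\bar x-x_m)/(M-1)$. Since $M$ is exponentially large, its inner product with $y$ is at least $-n\sqrt s\,|b|-o(1)$. By Jensen's inequality,
\[
\sum_{j\neq m}W(y|x_j)\geq(M-1)\,\phi(y)\exp\{-n(\sqrt s\,|b|+s/2)-o(1)\}.
\]
Comparing this with (\ref{eq:Dm}) and (\ref{eq:Wclass}), we find that $S(\tau)>0$ implies
\begin{equation}
kt+ab+\sqrt s\,|b|\geq R+T-O(1/n).
\label{eq:feas}
\end{equation}

{\it Step 3: Interference within a class.}
Suppose that $t>\Lambda'(k)$. We claim that
\begin{equation}
S(\tau)\leq\exp\bigl\{n[J(\tau)-I(t)-\min\{T,\Theta(\tau)\}]+o(n)\bigr\}.
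\label{eq:S3}
\end{equation}
Use Proposition \ref{pro:L} with $\kappa=nk$ and $\kappa'=nk_t>\kappa$. Part b) gives $S(\tau)^2\leq\int_{\cal V}L1_{\cal V}\,\dd\omega$. So, when $S(\tau)>0$,
\begin{equation}
S(\tau)\leq\sup_{v\in{\cal V}}L1_{\cal V}(v).
\label{eq:Ssup}
\end{equation}
By (\ref{eq:Z}) and the identity $\Lambda(k_t)=k_tt-I(t)$,
\[
\rho_n\defeq\frac{Z_n(\kappa')}{Z_n(\kappa)}\,{\rm e}^{-(\kappa'-\kappa)t}
={\rm e}^{n[J(\tau)-I(t)]+o(n)}.
\]
Fix $v\in{\cal V}_m$. Summing over the other messages $j$ of the class, we have
\begin{equation}
\sum_{j\neq m}L1_{{\cal V}_j}(v)
\MLeq{a}{\rm e}^{-\kappa't}\frac{Z_n(\kappa')}{Z_n(\kappa)}\sum_{j\neq m}{\rm e}^{\kappa\ip{u_j}{v}}
\MLeq{b}\rho_n\,{\rm e}^{-nT+O(1)}.
\label{eq:off}
\end{equation}
Step (a) uses $1_{{\cal V}_j}\leq{\rm e}^{\kappa'(\ip{u_j}{\cdot}-t)}$ and Proposition \ref{pro:L} a) and c). Step (b) uses (\ref{eq:Dm}) and (\ref{eq:Wclass}).

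For the term $j=m$, let $c$ attain the maximum in the definition of $\Theta(\tau)$. For $z\geq0$, let $g_z(v')$ be the average of ${\rm e}^{nz\ip{u}{v'}}$ over $u$ uniform on $\{u\in\Sph:\ip{u}{u_m}=c\}$. Explicitly,
\[
g_z(v')={\rm e}^{nzc\ip{u_m}{v'}}Z_{n-1}\Bigl(nz\sqrt{(1-c^2)(1-\ip{u_m}{v'}^2)}\Bigr).
\]
By (\ref{eq:Z}), this equals ${\rm e}^{n\zeta(c,z)+o(n)}$ on ${\cal V}_m$. Hence $1_{{\cal V}_m}\leq{\rm e}^{-n\zeta(c,k_t)+o(n)}g_{k_t}$ on all of $\Sph$. Proposition \ref{pro:L} a) and c) now give
\begin{equation}
L1_{{\cal V}_m}(v)\leq{\rm e}^{-n\zeta(c,k_t)+o(n)}\frac{Z_n(\kappa')}{Z_n(\kappa)}\,g_k(v)
=\rho_n\,{\rm e}^{-n\Theta(\tau)+o(n)}.
\label{eq:diag}
\end{equation}
The claim (\ref{eq:S3}) follows from (\ref{eq:Ssup})--(\ref{eq:diag}).

{\it Step 4: Conclusion.}
Let $F$ denote the function minimized in (\ref{eq:Elow}). For $\tau$ with $S(\tau)>0$, put
\[
\tilde\tau\defeq\bigl(|a|,\,|b|,\,r,\,\max\{t,\Lambda'(k)\}\bigr)\in{\cal T}.
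\]
By (\ref{eq:feas}), $B(\tilde\tau)\geq R+T-O(1/n)$. We show that the term of $\tau$ in (\ref{eq:PcS}) is at most ${\rm e}^{-nF(\tilde\tau)+o(n)}$. Replacing $(a,b)$ by $(|a|,|b|)$ does not increase $D$ and does not change $I$, $J$, or $\Theta$.

If $t>\Lambda'(k)$, the assertion follows from (\ref{eq:S12}), (\ref{eq:S3}), and $M\geq{\rm e}^{nR}$. If $t\leq\Lambda'(k)$, then (\ref{eq:S12}) gives the exponent $\max\{D,\,D-I+R\}$. Both $D$ and $D-I$ are nonincreasing in $t$ on $(-1,\Lambda'(k)]$. At $t=\Lambda'(k)$ we have $J=I$ and $\Theta=0$, so this exponent is again at least $F(\tilde\tau)$.

The points $\tilde\tau$ lie in a fixed compact subset of ${\cal T}$, on which $F$ and $B$ are continuous. Therefore $F(\tilde\tau)\geq\underline E(R,T)-o(1)$ uniformly, and the theorem follows from (\ref{eq:PcS}).
\hfill\IEEEQED

\smallskip
{\it Proof of Theorem \ref{th:param}:}
Concatenate two codes of length $n$, and erase if either decoder erases. Both $\Pc$ and $\Pc+\Pu$ multiply. So if each code has $\Pu\leq\Pc$, the new one has $\Pu\leq3\Pc$. The limit in Theorem \ref{th:main} does not depend on $\varepsilon$, and hence $E(R)$ is midpoint convex for $R>0$. By Property \ref{pr:basic} it is convex and nondecreasing on $\mathbb{R}$.

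For $\lambda\geq0$ and $\tau\in{\cal T}$, the inequality $J\leq B$ gives
\begin{equation}
\max_{R\leq B(\tau)}\{\lambda R-[R-J(\tau)]^+\}-D(\tau)
=\min\{\lambda,1\}J(\tau)+[\lambda-1]^+B(\tau)-D(\tau)\defeq\Phi_\lambda(\tau).
\label{eq:Phi}
\end{equation}
For fixed $(a,r)$, the function $\Phi_\lambda$ is maximized only at
\begin{equation}
t=\Lambda'((1+\lambda)k),\qquad b=a+[\lambda-1]^+(a+\sqrt s),
\label{eq:tb}
\end{equation}
and its value there is the expression in (\ref{eq:Psi}). That expression tends to $-\infty$, uniformly in $a$, as $r\to0$ or $r\to\infty$. Thus
\[
\sup_R\{\lambda R-E(R)\}=\max_{\tau\in{\cal T}}\Phi_\lambda(\tau)=\Psi(\lambda),
\]
and (\ref{eq:Leg}) follows by convexity. In the rest of the proof, $\alpha=1+\lambda$ and $p=s-a^2$. We use $\Lambda(z)=z^2/2+O(z^4)$ for small $z$.

{\it The case $0<\lambda\leq1$.}
Put $\Lambda_\lambda(k)=\Lambda(\alpha k)-\lambda\Lambda(k)$. The expression in (\ref{eq:Psi}) becomes
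\[
\Lambda_\lambda(r\sqrt p)+\log r-\frac{r^2+p-1}{2}.
\]
It is at most zero for $p=0$, and equals $\frac12\lambda\alpha p+O(p^2)$ for $r=1$. So a maximizer has $p>0$. Stationarity in $r$ gives $r^2=1+k\Lambda_\lambda'(k)$.

If $p<s$, stationarity in $p$ gives $p=k\Lambda_\lambda'(k)$ as well. Then $k^2=p(1+p)$, so that $k\Lambda'(k)=w(k)-1=p=k\Lambda'_\lambda(k)$. This is impossible, because $\Lambda_\lambda'(k)=\alpha\Lambda'(\alpha k)-\lambda\Lambda'(k)>\Lambda'(k)$. Hence $p=s$, and the condition on $r$ is (\ref{eq:root}).

As a function of $z=k^2$, the right side of (\ref{eq:root}) equals one at $z=0$ and is $O(\sqrt z)$ at infinity. Its second derivative is
\[
-2\alpha(\alpha^{-2}+4z)^{-3/2}+2\lambda(1+4z)^{-3/2}<0.
\]
So the positive root is unique and depends continuously on $\lambda\in[0,1]$. The maximizer of $\Phi_\lambda$ is
\[
\tau_\lambda\defeq\bigl(0,\;0,\;k(\lambda)/\sqrt s,\;\Lambda'(\alpha k(\lambda))\bigr).
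\]

For $R=J(\tau_\lambda)$, (\ref{eq:Leg}) gives $E(R)\geq D(\tau_\lambda)$ and (\ref{eq:ER}) gives the reverse inequality. These are the formulas of a). They cover $[C,R_1]$, because $J(\tau_\lambda)$ is continuous in $\lambda$ and equals $C$ and $R_1$ at the two ends.

For $R$ between $J(\tau_1)=R_1$ and $B(\tau_1)=R_2$, the same two bounds give $E(R)=R-\Psi(1)$. This proves b). By (\ref{eq:Dsplit}), $E(R_1)=D(\tau_1)>0$, so $R_1>C$. By (\ref{eq:root}), $R_2=2k(1)^2/w_1<2s$.

{\it The case $\lambda>1$.}
By (\ref{eq:dual}), $z\mapsto\Lambda(\sqrt z)$ is concave and vanishes at zero, so it is subadditive. Using (\ref{eq:dual}) once more,
\[
\Lambda(\alpha k)-\Lambda(k)\leq\Lambda\bigl(\sqrt{\alpha^2-1}\,k\bigr)
\leq\frac{(\alpha^2-1)p}{2}+\frac{r^2-1}{2}-\log r.
\]
From $2a\sqrt s\leq2s-p$ we also have
\[
\bigl(\lambda a+(\lambda-1)\sqrt s\bigr)^2\leq(2\lambda-1)^2s-\lambda(2\lambda-1)p.
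\]
The expression in (\ref{eq:Psi}) is therefore at most
\begin{equation}
2s\lambda(\lambda-1)+\frac12\lambda(3-\lambda)p,
\label{eq:three}
\end{equation}
and for $r=1$ it equals (\ref{eq:three}) up to $O(p^2)$. Hence $\Psi(\lambda)=2s\lambda(\lambda-1)$ for $\lambda\geq3$. Together with the previous case, this also shows that
\begin{equation}
k>0\mbox{ at every maximizer of }\Phi_\lambda\mbox{ when }0<\lambda<3.
\label{eq:kpos}
\end{equation}

For $R\geq10s$, take $\lambda=(R+2s)/(4s)\geq3$ in (\ref{eq:Leg}) and $\tau=(\sqrt s,\,R/(2\sqrt s),\,1,\,0)$ in (\ref{eq:ER}). Both choices give $(R+2s)^2/(8s)$, which proves c).
\hfill\IEEEQED

\smallskip
{\it Proof of Corollary \ref{co:gap}:}
With $\lceil{\rm e}^{nR}\rceil$ messages, a constant decoder has $\Pc\geq{\rm e}^{-nR}/2$. Every code that is at least this good satisfies (\ref{eq:conf}) with $\varepsilon=2$ and $T\leq-R$. Thus $E_2^{(n)}(R,T)=G^{(n)}(R)$ for such $T$, and Theorem \ref{th:main} gives
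\begin{equation}
G(R)=E(R,T)=\min_{\tau\in{\cal T}}\{D(\tau)+[R-I(t)]^+\}.
\label{eq:G}
\end{equation}

If $C<R\leq R_1$, then $R=J(\tau_\lambda)$ and $E(R)=D(\tau_\lambda)$ for some $\lambda>0$. At $\tau_\lambda$ we have $I(t)>J=R$ and $\partial D/\partial t=\lambda k>0$. Decreasing $t$ slightly in (\ref{eq:G}) shows that $G(R)<E(R)$. If $R>R_1$, then (\ref{eq:G}) and (\ref{eq:Leg}) give
\[
G(R)\leq G(R_1)+R-R_1<R-\Psi(1)\leq E(R).
\]

By continuity, for each $R>C$ there is $T<0$ with $E(R,T)>G(R)$. By Theorem \ref{th:main}, a sequence of codes with exponent $G(R)$ must have $\Pu>{\rm e}^{n|T|}\Pc$ for all large $n$.
\hfill\IEEEQED

\smallskip
{\it Proof of Corollary \ref{co:spec}:}
Fix $\delta\in(0,R)$. Take a code of rate $R+\delta$ with $\Pu\leq\Pc/2$, and let $X^n$ be its transmitted codeword. Apply Lemma \ref{lm:trim} with $\theta=1$. On ${\cal D}_m$ we have $W(y|x_m)/p_{Y^n}(y)\geq M/2\geq{\rm e}^{nR}$ for large $n$. So the supremum in the corollary is at least $\Pc/2$.

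Conversely, take any $p_{X^n}$, and let $\xi$ be the probability in the corollary. Draw $\lceil{\rm e}^{n(R-\delta)}\rceil$ independent codewords from $p_{X^n}$. Decode as $m$ if $m$ is the only message with $W(y|x_m)\geq{\rm e}^{nR}p_{Y^n}(y)$, and erase otherwise.

A codeword that was not sent passes this test with probability at most ${\rm e}^{-nR}$ for each $y$, by Markov's inequality. On average over the output, it passes with probability at most ${\rm e}^{-nR}\xi$, by a change of measure. Hence $\Ex[\Pc-\Pu]\geq(1-2{\rm e}^{-n\delta})\xi$. For large $n$, some code therefore has $\Pu\leq\Pc$ and $\Pc\geq\xi/2$. Theorem \ref{th:main} and the continuity of $E(R)$ complete the proof.
\hfill\IEEEQED

\smallskip
{\it Proof of Theorem \ref{th:posT}:}
For a), we first show that $\Theta(\tau)>0$ at every minimizer $\tau$ of (\ref{eq:ER}). Let $\lambda$ attain the maximum in (\ref{eq:Leg}). Since $E(R)>0=\Psi(0)$, we have $\lambda>0$. By (\ref{eq:Phi}),
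\[
\Psi(\lambda)=\lambda R-[R-J(\tau)]^+-D(\tau)\leq\Phi_\lambda(\tau)\leq\Psi(\lambda).
\]
So $\tau$ maximizes $\Phi_\lambda$, and $R=B(\tau)$ if $\lambda>1$.

If $k=0$, then (\ref{eq:kpos}) gives $\lambda\geq3$, and (\ref{eq:tb}) gives $R=B(\tau)=2s(2\lambda-1)\geq10s$. This is excluded. Hence $k>0$ and $k_t=(1+\lambda)k>k$. For $c^2=1-\eta$ with $\eta$ small, the identity $k_t(1-t^2)=t$ gives
\[
\zeta(c,k_t)-\zeta(c,k)-(k_t-k)t=\frac\eta2\,k(k_t-k)(1-t^2)+O(\eta^2).
\]
Thus $\Theta(\tau)>0$.

Now let $\tau^{(T)}$ be any minimizer of (\ref{eq:Elow}) for $T>0$. It satisfies $B\geq R$ and
\[
D+[R-J]^+\leq\underline E(R,T)\leq E(R+T).
\]
As $T\downarrow0$, these points stay in a compact set, and each of their limit points minimizes (\ref{eq:ER}). Since $\Theta$ is continuous, $\Theta(\tau^{(T)})\geq T$ for all sufficiently small $T$. For such $T$ we get $\underline E(R,T)=E(R,T)=E(R+T)$, and a) follows from Theorems \ref{th:direct} and \ref{th:converse}.

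For b), put $\lambda=(R+T+2s)/(4s)\geq3$. Every $\tau\in{\cal T}$ with $B(\tau)\geq R+T$ satisfies
\[
D+R-J=R+(\lambda-1)B-\Phi_\lambda\geq\lambda(R+T)-\Psi(\lambda)-T=E(R+T)-T.
\]
So $\underline E(R,T)\geq E(R+T)-T$. Theorem \ref{th:direct} with $\tau=(\sqrt s,\,(R+T)/(2\sqrt s),\,1,\,0)$ gives the matching bound
\[
D(\tau)+R=\frac{(R+T-2s)^2}{8s}+R=E(R+T)-T.
\]
\hfill\IEEEQED

\appendix[Proofs of Theorem \ref{th:direct} and Remark \ref{rem:max}]

{\it Proof of Theorem \ref{th:direct}:}
By increasing $b$ slightly and using continuity, we may assume that $B(\tau)>R+T$. Fix $\delta>0$ and set
\[
R'\defeq\min\{R,\,I(t),\,J(\tau)-T\},\qquad
M\defeq\lceil{\rm e}^{(n+1)R}\rceil,\qquad
M'\defeq\lceil{\rm e}^{n(R'-\delta)}\rceil.
\]
We construct a code of length $n+1$ in the coordinates of (\ref{eq:W}). Draw $u_1,\ldots,u_{M'}$ independently from $\omega$, and let
\[
x_m=\sqrt n\,\bigl(a,\sqrt{s-a^2}\,u_m\bigr)\quad(m\leq M'),\qquad
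x_m=x_*\defeq(-\sqrt{ns},0,\ldots,0)\quad(m>M').
\]
For $m\leq M'$, let ${\cal A}_m$ be the set of $y=\sqrt n\,(b',r'v)$ such that $b'-b$, $r'-r$, and $\ip{u_m}{v}-t$ all lie in $[0,1/n]$. The decoder outputs $m$ if $y$ belongs to ${\cal A}_m$ and to no other ${\cal A}_j$. Otherwise it erases.

The probability $q_n\defeq W({\cal A}_m|x_m)$ does not depend on $u_m$. By (\ref{eq:W}) and (\ref{eq:dens}) it equals ${\rm e}^{-nD(\tau)+o(n)}$. For $y\in{\cal A}_m$ and $j\leq M'$ with $j\neq m$, (\ref{eq:W})--(\ref{eq:Z}) give
\[
\Pr\{y\in{\cal A}_j\}={\rm e}^{-nI(t)+o(n)},\qquad
\frac{\Ex[W(y|x_j)]}{W(y|x_m)}={\rm e}^{-nJ(\tau)+o(n)},\qquad
\frac{W(y|x_*)}{W(y|x_m)}={\rm e}^{-nB(\tau)+O(1)},
\]
where the probability and the expectation are over $u_j$. Since $M'-1\leq{\rm e}^{n(R'-\delta)}$, averaging over the code yields
\begin{align*}
\Ex[\Pc]&\geq\frac{M'q_n}{M}\Bigl[1-(M'-1){\rm e}^{-nI(t)+o(n)}\Bigr]
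=\frac{M'q_n}{M}\,(1-o(1)),\\
\Ex[\Pu]&\leq\frac{M'q_n}{M}\Bigl[(M'-1){\rm e}^{-nJ(\tau)+o(n)}+M{\rm e}^{-nB(\tau)+O(1)}\Bigr]
=\frac{M'q_n}{M}\,{\rm e}^{-nT}o(1).
\end{align*}
For large $n$ there is therefore a code with
\begin{equation}
\Pc-\varepsilon^{-1}{\rm e}^{(n+1)T}\Pu>\frac{M'q_n}{2M}.
\label{eq:select}
\end{equation}
This inequality is strict, so it survives a small perturbation that makes the codewords distinct. The code satisfies (\ref{eq:conf}) at length $n+1$. Since $M'\geq{\rm e}^{n([R']^+-\delta)}$, its exponent is at most $D(\tau)+R-[R']^++\delta+o(1)$. Letting $\delta\downarrow0$ proves the theorem.
\hfill\IEEEQED

\smallskip
{\it Proof of Remark \ref{rem:max}:}
The condition for each message implies (\ref{eq:conf}), so only the direct part needs proof. Take $T=0$ and $\delta>0$ with $R+2\delta\leq R_1$. Apply the construction above at rate $R+2\delta$, using the point $\tau_\lambda$ for which $J(\tau_\lambda)=R+2\delta$. Then $M'\geq{\rm e}^{n(R+\delta)}$ and $q_n={\rm e}^{-nE(R+2\delta)+o(n)}$.

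Let $\Pc(m)$ and $\Pu(m)$ be the probabilities conditioned on message $m$. For $m\leq M'$, the numbers $\Pc(m)-\Pu(m)/\varepsilon$ are at most $q_n$, and by (\ref{eq:select}) their average exceeds $q_n/2$. So at least a third of them are at least $q_n/4$.

Keep only these messages, and erase on the decoding regions of the others. For large $n$ the resulting code has rate at least $R$. Each of its messages satisfies $\Pu(m)\leq\varepsilon\Pc(m)$ and $\Pc(m)\geq q_n/4$. Letting $\delta\downarrow0$ completes the proof.
\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{Ari}
S. Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' {\it IEEE Trans. Inform. Theory}, vol. IT-19, no. 3, pp. 357--359, 1973.

\bibitem{DK}
G. Dueck and J. K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' {\it IEEE Trans. Inform. Theory}, vol. IT-25, no. 1, pp. 82--85, 1979.

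\bibitem{Ooh}
Y. Oohama, ``The reliability function for the additive white Gaussian noise channel at rates above the capacity,'' arXiv:1701.06357, 2017.

\bibitem{CN}
H.-C. Cheng and B. Nakibo\u{g}lu, ``Refined strong converse for the constant composition codes,'' arXiv:2002.11414, 2020.

\bibitem{JT}
H. Joudeh and V. Y. F. Tan, ``On the tightness of Omura's strong converse exponent and critical rates above capacity,'' arXiv:2610.05791, 2026.

\bibitem{For}
G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' {\it IEEE Trans. Inform. Theory}, vol. IT-14, no. 2, pp. 206--220, 1968.

\bibitem{Barg}
A. Barg, ``Improved error bounds for the erasure/list scheme: the binary and spherical cases,'' arXiv:cs/0407010, 2004.

\bibitem{TM}
V. Y. F. Tan and P. Moulin, ``Fixed error asymptotics for erasure and list decoding,'' arXiv:1402.4881, 2014.

\bibitem{TZ}
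S. Tridenski and R. Zamir, ``Analogy and duality between random channel coding and lossy source coding,'' arXiv:1701.07707, 2017.

\bibitem{JRW}
K. Ji, B. Regula, and M. M. Wilde, ``Postselected communication over quantum channels,'' arXiv:2308.02583, 2023.

\bibitem{HW}
P. Hartman and G. S. Watson, ``\,`Normal' distribution functions on spheres and the modified Bessel functions,'' {\it Ann. Probab.}, vol. 2, no. 4, pp. 593--607, 1974.

\bibitem{PY}
J. Pitman and M. Yor, ``Bessel processes and infinitely divisible laws,'' in {\it Stochastic Integrals}, Lecture Notes in Mathematics, vol. 851. Springer, 1981, pp. 285--370.

\bibitem{LM}
T. Leinster and M. W. Meckes, ``Maximizing diversity in biology and beyond,'' {\it Entropy}, vol. 18, no. 3, article 88, 2016.

\bibitem{CC}
H. Cohn and M. de Courcy-Ireland, ``The Gaussian core model in high dimensions,'' {\it Duke Math. J.}, vol. 167, no. 13, pp. 2417--2455, 2018.

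\bibitem{NSD}
B. Nazer, Y. Shkel, and S. C. Draper, ``The AWGN red alert problem,'' arXiv:1102.4411, 2011.

\bibitem{Han}
T. S. Han, {\it Information-Spectrum Methods in Information Theory}. Springer, 2002.

\bibitem{AH}
K. Atkinson and W. Han, {\it Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}, Lecture Notes in Mathematics, vol. 2044. Springer, 2012.

\bibitem{Sha}
C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' {\it Bell Syst. Tech. J.}, vol. 38, no. 3, pp. 611--656, 1959.

\end{thebibliography}

\end{document}
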